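\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\TP}{\ensuremath{\mathrm{TP}_2}}

\begin{document}
\title{Relay self-oscillations for plants of any order with real stable poles, positive real zeros and dead time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a relay feedback system (RFS) whose plant: (i)~is strictly proper, of arbitrary order, (ii)~has real stable poles, (iii)~has one or more zeros, all real and positive, (iv)~has an arbitrary dead time, and (v)~has a positive DC gain. This is the usual model of a process with inverse response.

If there is exactly one zero, we prove that the loop with an ideal relay, started from any steady state within the range of the relay, converges exponentially to one and the same symmetric, unimodal limit cycle. No condition is placed on the parameters of the plant. With several zeros the same holds if a hysteresis or a dwell time makes the relay ignore the early lobes of the step response. A suitable dwell time always exists. The half period is the largest root of the classical switching equation.

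Although these plants are not variation diminishing, we show that they become totally positive of order two once the inverse response is over. A time scaling identity then shows that an iterate of the switching map contracts an explicit simplex.

We also prove global convergence for suitable relays with a longer dwell time, and for the ideal relay when the plant has one zero, no dead time and order at most three. An example shows that global convergence fails for the ideal relay in general.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{oes} a relay experiment on a process with inverse response settle into a steady oscillation? We answer this for the transfer functions
\begin{equation}
G(s)=e^{-Ls}\,\frac{\prod_{j=1}^m(1-b_js)}{\prod_{i=1}^n(1+s/a_i)},
\qquad 1\le m<n,\quad a_i,b_j>0,\quad L\ge0 .
\label{eq:plant}
\end{equation}
Repeated poles and zeros are allowed. The DC gain and the relay amplitude have been scaled to one.

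A limit cycle is \emph{symmetric} if a shift by half a period reverses the sign of the state. It is \emph{unimodal} if the relay switches twice in a period. The relay autotuner~\cite{AH} takes a process at steady state, closes the loop through a relay, waits for such a cycle, and computes a controller from it. Models of the form~\eqref{eq:plant} are a standard starting point for tuning rules~\cite{Sko}. So one would like to know that for these models the wait always ends.

\subsection{Previous results}
\subsubsection{Plants of low order}
The closest work is that of Rabi~\cite{Rabi}. For stable, second order plants with a positive zero, positive DC gain and no dead time, he shows that the map from one switching point to the next is a contraction. Global convergence follows, apart from solutions that slide on the switching line. We follow his plan of proving contraction for this map. His proof is planar and also covers complex poles, which we do not treat.

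Holmberg~\cite{Holm} has further planar results. Hastings~\cite{Has}, and Johansson and Rantzer~\cite{JR}, analyze third order loops without zeros. First order plants with dead time are treated in~\cite{FFS}. Illing, Ryan and Amann~\cite{IRA} find many coexisting stable cycles for a second order band-pass plant with dead time.

\subsubsection{Plants of arbitrary order}
Tsypkin~\cite{Tsy} and {\AA}str\"om~\cite{Ast} give an equation that the half period of a symmetric, unimodal cycle must satisfy, and~\cite{Ast} gives an eigenvalue test for local stability. Gon\c{c}alves, Megretski and Dahleh~\cite{GMD} give matrix inequalities that certify global stability. Megretski~\cite{Meg} treats step responses shaped like that of a second order nonminimum phase plant, under a further condition on an iteration of switching intervals. Such conditions have to be verified for the plant at hand.

\subsubsection{Total positivity}
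Counting sign changes is a classical tool for cyclic feedback systems~\cite{MPS}. So is the use of compound matrices and their positivity~\cite{Mul,MPN}, and Lemma~\ref{lem:order} below belongs to that tradition. Tong, Grussler and Chong~\cite{TGC1,TGC2} use the preservation of unimodality to study periodic solutions of discrete time relay loops. Arguments of this kind rely on the plant not creating sign changes~\cite{Kar,GS}. The plants~\eqref{eq:plant} do create them, since already their impulse response changes sign. We know of no earlier convergence theorem for the class~\eqref{eq:plant} at arbitrary order, even for $m=1$.

\subsection{Outline of the rest of the paper}
Section~\ref{sec:def} defines the relay and the notion of a \emph{slow} switching, at which all the lags are moving in the same direction. Section~\ref{sec:main} states the main result and reduces it to two properties of the switching map.

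These properties come from two observations. The first is that the transition matrix from one switching to the next is totally positive of order two, provided the switchings are further apart than the last zero of the step response (Section~\ref{sec:tp}). After a slow switching the loop keeps this spacing by itself (Section~\ref{sec:step}). The second is that a uniform stretching of time solves the linearized switching equations up to forcing terms of one sign. This bounds the effect of delaying one switching, and the bound gives contraction (Section~\ref{sec:contr}).

Section~\ref{sec:other} deals with arbitrary initial states.

\section{Preliminary definitions}\label{sec:def}
Inequalities between vectors are meant entrywise. Let
\[
a(s)=\prod_{i=1}^n(s+a_i),\qquad N(s)=\prod_{j=1}^m(1-b_js),\qquad c=a(0).
\]
Let $A$ be lower bidiagonal, with diagonal $(-a_1,\dots,-a_n)$ and ones on the subdiagonal. We use the cascade realization
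\begin{equation}
\dot x(t)=Ax(t)+Bu(t-L),\qquad y=Cx,\qquad B=cN(A)e_1,\qquad C=e_n^T .
\label{eq:real}
\end{equation}
To a vector $z$ we attach the polynomial
\[
P_z(s)\triangleq a(s)\,C(sI-A)^{-1}z=\sum_{l=1}^n z_l\prod_{i<l}(s+a_i).
\]
This identifies $\mathbb R^n$ with the polynomials of degree less than $n$. The coefficient of $s^{n-1}$ in $P_z$ is $Cz$, and
\begin{equation}
P_{Az}(s)=sP_z(s)-(Cz)\,a(s).
\label{eq:poly}
\end{equation}
Hence $P_{q(A)e_1}=q$ whenever $\deg q<n$. In particular $P_B=cN$, so that~\eqref{eq:real} realizes~\eqref{eq:plant}, and $CA^{-1}B=-1$.

Every ordering of the lags gives such a realization. Matching the polynomials $P_z$ is a similarity between any two of them. Unless we say otherwise we use the \emph{standard ordering} $a_1\ge\dots\ge a_n$.

\begin{lemma}\label{lem:reorder}
A vector that is nonnegative in the standard ordering is nonnegative in every ordering.
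\end{lemma}
\begin{proof}
Let $\pi_k(s)=\prod_{i>n-k}(s+a_i)$. The standard coordinates are $z_{n-k}=C\pi_k(A)z$. Likewise, a coordinate in another ordering is $C\pi(A)z$, where $\pi$ is a product of fewer than $n$ of the factors of $a(s)$. Multiply these factors in order of increasing rate, using $(s+\alpha)\pi_k=\pi_{k+1}+(\alpha-a_{n-k})\pi_k$. The $r$-th factor has $\alpha\ge a_{n-r+1}\ge a_{n-k}$ for all $k<r$. So $\pi$ is a nonnegative combination of the $\pi_k$.
\end{proof}

\begin{definition}
The relay with hysteresis $\eps\in[0,1)$ and dwell time $d\ge0$ acts as follows. Having switched to $u=\sigma_k\in\{-1,1\}$ at time $t_k$, it switches to $-\sigma_k$ at
\[
t_{k+1}=\inf\{t\ge t_k+d:\ \sigma_k\,y(t)>\eps\}.
\]
The initial time counts as a switching time. The \emph{ideal relay} is the case $\eps=d=0$.
\end{definition}

Our trajectories are those generated by this rule, so sliding solutions are not among them. We write $\tau_k=t_{k+1}-t_k$ and
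\[
p_k\triangleq\tfrac12\bigl(B-\sigma_kAx(t_k)\bigr).
\]
This is half the velocity of the state under the old input, with its sign normalized.

\begin{definition}
The switching at $t_k$ is \emph{slow} if $u=-\sigma_k$ on $[t_k-L,t_k)$, $\sigma_ky(t_k)=-\eps$, and $p_k\ge0$.
\end{definition}

Since $\sigma_ky(t_k)=-1-2CA^{-1}p_k$, the last two conditions say that $p_k$ belongs to
\[
\Delta\triangleq\{p\ge0:\ -CA^{-1}p=(1-\eps)/2\}.
\]
The row $-CA^{-1}$ is positive, so $\Delta$ is a compact simplex of dimension $n-1$.

\begin{definition}
A trajectory \emph{starts from steady state} if up to the initial time the plant is in equilibrium with a constant input $u_0\in[-1,1]$, and the first relay value satisfies $\sigma_0u_0\le0$. This includes the start from rest.
\end{definition}

Let $S$ be the unit step response of~\eqref{eq:plant}. Put $\beta(t)=e^{A(t-L)}B$ for $t\ge L$, and $\beta(t)=0$ for $t<L$. For a vector $p$ put
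\begin{equation}
V(t)=\beta(t)-e^{At}p,\qquad Y(t)=\int_0^tCV=S(t)-\int_0^tCe^{Ar}p\,dr .
\label{eq:VY}
\end{equation}
Suppose $u=-\sigma_k$ on $[t_k-L,t_k)$, and take $p=p_k$. Then until the next switching,
\begin{equation}
\sigma_k\dot x(t_k+t)=2V(t),\qquad \sigma_ky(t_k+t)=\sigma_ky(t_k)+2Y(t).
\label{eq:flow}
\end{equation}

\section{Theorems guaranteeing self-oscillations}\label{sec:main}
\subsection{The assumption on the relay}
Section~\ref{sec:tp} establishes these facts about the step response.
\begin{itemize}
\item[(S1)] $S$ has a last zero $h_0>L$. For $t>h_0$ we have $\beta(t)>0$, so $S$ increases strictly to $1$ there.
\item[(S2)] $S$ is negative just before $h_0$. If $m=1$, then $S\le0$ on all of $[0,h_0]$.
\item[(S3)] $S$ has a last inflection point $h_1>L$. On $[h_1,\infty)$ every entry of $\beta$ is positive and strictly decreasing.
\end{itemize}
Let $h\ge h_0$ be the last time at which $S=\eps$. We assume that the relay, when shown the step response, would switch at that time:
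\begin{equation}
d\le h,\qquad\text{and}\qquad S(t)\le\eps\ \text{ for }d\le t\le h. \tag{A}
\end{equation}
By (S2), if $m=1$ then (A) holds with $d=0$ and any $\eps\in[0,1)$. For any $m$ and $\eps$, it holds for all $d$ in an interval of positive length ending at $h$.

\subsection{The switching point transformation}
\begin{lemma}\label{lem:F}
Assume (A). A slow switching with vector $p\in\Delta$ is followed, after a time $\tau(p)>h$, by a slow switching with vector
\[
F(p)=\beta(\tau(p))-e^{A\tau(p)}p>0 .
\]
The maps $\tau$ and $F:\Delta\to\Delta$ are smooth.
\end{lemma}

\begin{theorem}\label{thm:contr}
Assume (A). There are constants $K$ and $\lambda\in(0,1)$ such that
\[
|F^k(p)-F^k(\tilde p)|\le K\lambda^k|p-\tilde p|\qquad\text{for all }p,\tilde p\in\Delta,\ k\ge0 .
\]
\end{theorem}

The lemma is proved in Section~\ref{sec:step}, and the theorem in Section~\ref{sec:contr}.

\subsection{Main result}
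\begin{theorem}\label{thm:main}
Let the plant be of the form~\eqref{eq:plant}, and let the relay satisfy (A). Then:
\begin{enumerate}
\item[(a)] The RFS has exactly one periodic orbit with a slow switching. It is symmetric and unimodal.
\item[(b)] Every trajectory with a slow switching converges exponentially to a time shift of this periodic solution. So does every trajectory that starts from steady state.
\item[(c)] The half period is the largest root $T$ of the switching equation
\begin{equation}
1+2CA^{-1}\bigl(I+e^{AT}\bigr)^{-1}e^{A(T-L)}B=\eps .
\label{eq:tsypkin}
\end{equation}
\end{enumerate}
In particular, if $m=1$ then (a)--(c) hold for the ideal relay, whatever the order, the lags, the zero and the dead time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:contr} an iterate of $F$ is a contraction of $\Delta$. By Banach's theorem $F$ has a unique fixed point $p^*$, and all orbits converge to it exponentially. The fixed point gives a symmetric, unimodal cycle of half period $\tau^*=\tau(p^*)$.

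After a slow switching, $p_k\to p^*$ and $\tau_k\to\tau^*$ exponentially. Hence $t_k-k\tau^*$ converges exponentially, and~\eqref{eq:flow} gives convergence to a time shift of the cycle. This also proves the uniqueness in (a).

For a start from steady state we may take $t_0=0$, $\sigma_0=1$ and $u_0\le0$. Then $y=u_0+(1-u_0)S$. This exceeds $\eps$ exactly when $S$ exceeds the number $(\eps-u_0)/(1-u_0)$, which lies in $[\eps,1)$. By (A) and (S1) the relay switches at a time $t_1\ge h>L$, with $y(t_1)=\eps$ and $p_1=\frac12(1-u_0)\beta(t_1)\ge0$. So this switching is slow.

Part (c) is proved in Section~\ref{sec:root}.
\end{proof}

\section{After its inverse response the plant is totally positive of order two}\label{sec:tp}
\subsection{Zeros of the partial responses}
Let $D=d/dt$, and let $J$ be a nonempty list of nonnegative rates, with repetitions allowed. Zeros are always counted with multiplicity. By Rolle's theorem, a nonzero function in the kernel $\mathcal E_J$ of $\prod_{\alpha\in J}(D+\alpha)$ has at most $|J|-1$ real zeros.

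Let $\phi_J\in\mathcal E_J$ be the inverse Laplace transform of $1/\prod_{\alpha\in J}(s+\alpha)$, continued analytically to $\mathbb R$. It has a zero of multiplicity $|J|-1$ at the origin and is positive for $t>0$. Put $\psi_J=N(D)\phi_J$. If the rate $\alpha$ is appended to $J$, then
\begin{equation}
(D+\alpha)\psi_{J,\alpha}=\psi_J .
\label{eq:drop}
\end{equation}

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(i)] $\psi_J$ has exactly $|J|-1$ real zeros, all nonnegative, and it is positive to their right. If $|J|\ge2$, its largest zero is simple and positive.
\item[(ii)] If $J'$ is a sublist of $J$, then no zero of $\psi_{J'}$ exceeds the largest zero of $\psi_J$.
\item[(iii)] If all the rates are positive, then (i) and (ii) also hold for the functions $-\psi_J'$.
\item[(iv)] The Laguerre inequality $\psi'^2-\psi\psi''\ge0$ holds on $\mathbb R$ for $\psi=\psi_J$ and for $\psi=\phi_J$.
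\end{enumerate}
\end{lemma}
\begin{proof}
The case $|J|=1$ is clear, so let $|J|\ge2$.

(i) Start from $\phi_J$ and apply the factors of $N(D)$ one at a time. Suppose $\psi\in\mathcal E_J$ has $|J|-1$ nonnegative zeros and is positive to their right. We have $(1-bD)\psi=-be^{t/b}(e^{-t/b}\psi)'$, and $e^{-t/b}\psi\to0$ as $t\to\infty$. Rolle's theorem gives $|J|-2$ zeros of $(1-bD)\psi$ in the convex hull of the zeros of $\psi$, and one more strictly to the right. There is no room for others. Beyond the last one $e^{-t/b}\psi$ decreases to zero, so $(1-bD)\psi>0$.

(ii) By~\eqref{eq:drop} and Rolle's theorem, $\psi_J$ has $|J|-1$ zeros in the convex hull of the zeros of $\psi_{J,\alpha}$. These are all of its zeros. Now remove rates one at a time.

(iii) Here $\psi_J\to0$. Repeat the step in (i) with $1$ in place of $e^{-t/b}$, and then repeat (ii).

(iv) Otherwise $(\psi'/\psi)'>0$ at some point $t^*$ where $\psi\neq0$. Let $\kappa=\psi'(t^*)/\psi(t^*)$. The function $\chi=\psi'-\kappa\psi$ lies in $\mathcal E_J$, and it is nonzero because $\psi$ has a zero. Rolle's theorem accounts for $|J|-2$ zeros of $\chi$, using the multiple zeros of $\psi$ and one point between each pair of consecutive distinct zeros. Consider the largest interval around $t^*$ on which $\psi\ne0$. The ratio $\psi'/\psi$ tends to $+\infty$ at a finite left end, tends to $-\infty$ at a finite right end, and crosses $\kappa$ upwards at $t^*$. So $\chi$ has at least three zeros in this interval if it is bounded, and at least two if it is unbounded. Either way $\chi$ has at least $|J|$ zeros, which is impossible.
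\end{proof}

For $t\ge L$ we have
\[
S(t)=c\,\psi_{a_1,\dots,a_n,0}(t-L),\qquad \beta_i(t)=c\,\psi_{a_1,\dots,a_i}(t-L).
\]
So (S1) and (S3) follow from the lemma, and moreover
\begin{equation}
\psi_J(t-L)>0\quad\text{for $t>h_0$ and every nonempty sublist $J$ of $(a_1,\dots,a_n,0)$.}
\label{eq:pos}
\end{equation}
The zero $h_0$ is simple. If $m=1$, the other $n-1$ zeros of $\psi_{a_1,\dots,a_n,0}$ are at the origin. This gives (S2).

\subsection{The transition matrix has nonnegative minors of order two}
A matrix is \TP\ if its entries and its $2\times2$ minors are nonnegative. By the Cauchy--Binet formula, products of such matrices are \TP. For $t\ge L$ we have the factorization
\begin{equation}
M(t)\triangleq\bigl[\,\beta(t)\ \big|\ e^{At}\,\bigr]=X(t-L)\,W,
\qquad X(t)\triangleq N(A)e^{At},\qquad W\triangleq\bigl[\,ce_1\ \big|\ N(A)^{-1}e^{AL}\,\bigr].
\label{eq:factor}
\end{equation}

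\begin{lemma}\label{lem:tp}
\begin{enumerate}
\item[(i)] Let $A$ be the bidiagonal matrix of any list of nonnegative rates. Then $W$ is \TP, and for every $t$ the $2\times2$ minors of $X(t)$ on adjacent rows and adjacent columns are nonnegative.
\item[(ii)] For the plant~\eqref{eq:plant}, in any ordering, $M(t)$ is \TP\ whenever $t>h_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $X$ is lower triangular, with $X_{il}=\psi_{a_l,\dots,a_i}$ for $l\le i$. Take rows $i,i+1$ and columns $l,l+1$. If $l>i$ the minor is zero. If $l=i$ it is a product of positive diagonal entries. If $l<i$, put $\psi=X_{i+1,l}$. By~\eqref{eq:drop} the minor is
\[
(\psi'+a_{i+1}\psi)(\psi'+a_l\psi)-\psi\,(D+a_l)(D+a_{i+1})\psi=\psi'^2-\psi\psi''\ge0 .
\]

Suppose in addition that the entries on and below the diagonal are positive. Then $X$ is \TP. Indeed, a $2\times2$ submatrix either has a zero in its upper right corner, or spans a rectangle of positive entries. In the second case we multiply together the inequalities for the adjacent minors in that rectangle. By~\eqref{eq:pos}, this applies to $X(t-L)$ for the plant when $t>h_0$.

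The same argument with $\phi$ in place of $\psi$ shows that $e^{AL}$ is \TP; for $L=0$ this is trivial. The matrix $(I-bA)^{-1}$ is lower triangular with entries $b^{i-l}/\prod_{r=l}^i(1+ba_r)$. Its $2\times2$ minors inside the lower triangle vanish, so it is \TP. Thus $N(A)^{-1}e^{AL}$ is \TP, and placing the column $ce_1$ in front preserves this. Now (ii) follows from~\eqref{eq:factor}.
\end{proof}

\section{The trajectory from one slow switching to the next}\label{sec:step}
\subsection{Slowness is preserved}
\begin{lemma}\label{lem:cross}
Let $p\ge0$ and $p\ne0$ in~\eqref{eq:VY}. Then $Y(t)<S(t)$ for $t>0$. If $T>h$ and $Y(T)\ge\eps$, then $V(t)>0$ for all $t\ge T$.
\end{lemma}
\begin{proof}
The first claim holds because $Ce^{At}>0$ for $t>0$. In particular $Y(h)<\eps$, so $CV(t')>0$ for some $t'\in(h,T)$.

For $t>h$ let $\rho_i(t)=(e^{At}p)_i/\beta_i(t)$. Lemma~\ref{lem:tp} gives $\rho_1\le\dots\le\rho_n$. The last row of $A$ gives
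\[
\rho_n'=(\beta_{n-1}/\beta_n)(\rho_{n-1}-\rho_n)\le0 .
\]
Since $\rho_n(t')<1$, all the $\rho_i$ are below one from $t'$ onwards. This says that $V>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
By~\eqref{eq:flow} the next switching comes after the time $\inf\{t\ge d:Y(t)>\eps\}$. By (A) we have $Y\le\eps$ on $[d,h]$, and $Y(h)<\eps$. Also $Y(\infty)=(1+\eps)/2>\eps$. By Lemma~\ref{lem:cross} the equation $Y(\tau)=\eps$ has exactly one root $\tau>h$, and $V(\tau)>0$. So the relay switches after the time $\tau>L$, with the output exactly at the threshold, and the new vector is $V(\tau)$. As $Y'(\tau)>0$, smoothness follows from the implicit function theorem.
\end{proof}

\subsection{The half period is the largest root of the switching equation}\label{sec:root}
For $T>h$ let $p(T)=(I+e^{AT})^{-1}\beta(T)$. With $p=p(T)$ in~\eqref{eq:VY} we get $V(T)=p(T)$ and $Y(T)=1+2CA^{-1}p(T)$. The latter is the left side of~\eqref{eq:tsypkin}. It equals $\eps$ at $T=\tau^*$ and tends to $1$ as $T\to\infty$. So there is a largest root $T_1\ge\tau^*$, and the left side is at least $\eps$ on $[T_1,\infty)$.

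The set of $T\ge T_1$ with $p(T)>0$ is open in $[T_1,\infty)$. It is also closed, because $p(T)\neq0$, and so $p(T)\ge0$ implies $p(T)=V(T)>0$ by Lemma~\ref{lem:cross}. It contains all large $T$, by (S3) and the expansion $p(T)=\beta(T)-\beta(2T)+\beta(3T)-\cdots$. Hence $p(T_1)>0$. Thus $p(T_1)$ is a fixed point of $F$ in $\Delta$ with switching interval $T_1$, and $T_1=\tau^*$. This proves Theorem~\ref{thm:main}(c). Nothing below uses this part.

\subsection{Exponential averages of the output velocity are nonnegative}
\begin{lemma}\label{lem:f}
Let $p\in\Delta$, $\tau=\tau(p)$ and $\alpha>0$. Then
\[
f(p,\alpha)\triangleq\int_0^\tau e^{-\alpha(\tau-t)}\,CV(t)\,dt\ \ge\ 0 .
\]
\end{lemma}
\begin{proof}
Extend the cascade to the list $(a_1,\dots,a_n,\alpha,0)$, keeping $c$, $N$ and $L$, and mark the extended objects with a tilde. Since $m<n$, we have $\tilde B=(B,0,0)$. Take $\tilde p=(p,0,0)$. The last two entries of $\tilde V$ start from zero and satisfy $\tilde V_{n+1}'=CV-\alpha\tilde V_{n+1}$ and $\tilde V_{n+2}'=\tilde V_{n+1}$. Therefore
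\[
\tilde V_{n+1}(\tau)=f(p,\alpha),\qquad \tilde V_{n+1}(\tau)+\alpha\tilde V_{n+2}(\tau)=Y(\tau)=\eps .
\]

Form a matrix $Z$ with two rows. The first is row $n+1$ of $\tilde X(\tau-L)$. The second is that row plus $\alpha$ times row $n+2$. By~\eqref{eq:drop}, the second row consists of the numbers $\psi_{a_l,\dots,a_n,0}(\tau-L)$ for $l\le n$, followed by $1$ and $\alpha$. It is positive by~\eqref{eq:pos}. The adjacent minors of $Z$ are nonnegative by Lemma~\ref{lem:tp}(i). So the ratio of the first row to the second is nonincreasing, and its last value is zero. Hence $Z$ is \TP, and so is $Z\tilde W$.

Call the rows of $Z\tilde W$ $(\omega_0,\omega_1,\dots)$ and $(\nu_0,\nu_1,\dots)$. Then $\nu_0=S(\tau)>0$ and $\omega_l\le\omega_0\nu_l/\nu_0$. By~\eqref{eq:factor},
\[
f(p,\alpha)=\omega_0-\sum_{l=1}^n\omega_lp_l\ \ge\ \frac{\omega_0}{\nu_0}\Bigl(\nu_0-\sum_{l=1}^n\nu_lp_l\Bigr)=\frac{\omega_0}{\nu_0}\,\eps\ \ge\ 0 .\qedhere
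\]
\end{proof}

\subsection{A time scaling identity}
Let $\xi_i$ be the vector whose polynomial is $a(s)/(s+a_i)$. Then $A\xi_i=-a_i\xi_i$ and $C\xi_i=1$. In an ordering that puts $a_i$ last, $\xi_i$ is the vector $e_n$.

\begin{lemma}\label{lem:scale}
Let $\mu=L+\sum_jb_j/(1+b_ja_n)>0$. There is a matrix $Q$ such that $CQp\ge\mu\,Cp$ for all $p\ge0$, and such that for all $p\in\Delta$, with $\tau=\tau(p)$,
\begin{equation}
(\tau I-Q)F(p)=e^{A\tau}Qp+\sum_{i=1}^nf(p,a_i)\,\xi_i .
\label{eq:scale}
\end{equation}
\end{lemma}
\begin{proof}
Let $H$ be the matrix that differentiates polynomials, so that $P_{Hz}=P_z'$. Then $CH=0$. Since $a'(s)$ is the polynomial of $\xi=\sum_i\xi_i$, equation~\eqref{eq:poly} gives
\[
I+AH-HA=\xi C .
\]
(This rank one relation is familiar from Calogero--Moser theory~\cite{Wil}.) Also $HB=cN'(A)e_1=-\sum_jb_j(I-b_jA)^{-1}B$. Put
\[
Q=H+LI+\sum_{j=1}^mb_j(I-b_jA)^{-1}.
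\]
Then $I+AQ-QA=\xi C$ and $QB=LB$. The row $CQ$ is nonnegative and its last entry is $\mu$, which gives the first claim.

Let $U(t)=(tI-Q)V(t)$. At $t=L$ the function $V$ jumps by $B$, but $U$ does not jump, because $QB=LB$. Elsewhere $V'=AV$, so $U'=AU+\xi\,CV$. Since $U(0)=Qp$, variation of constants gives~\eqref{eq:scale}.
\end{proof}

\section{An iterate of the switching point transformation is a contraction mapping}\label{sec:contr}
In this section $p_k=F^k(p_0)$, with $p_0\in F(\Delta)$. The set $F(\Delta)$ is compact, invariant, and consists of positive vectors. Also $h<\tau_k\le\bar\tau\triangleq\max_\Delta\tau$. All constants below are independent of $p_0$. We write
\[
E_k=e^{A\tau_k},\qquad g_k=\beta(\tau_k),\qquad v_k=Cp_k>0,
\]
and a second subscript denotes an entry of a vector.

\subsection{The linearized switching equations}
A \emph{free solution from index $j$} is a sequence $(\delta_k,z_k)\in\mathbb R\times\mathbb R^n$, $k\ge j$, with an arbitrary first term, such that
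\begin{equation}
z_{k+1}=\delta_kg_k-E_kz_k,\qquad \delta_{k+1}=Cz_{k+1}/v_{k+1}\qquad(k\ge j).
\label{eq:lin}
\end{equation}
One may think of $\delta_k$ as the displacement of the $k$-th switching time. The free solution $(1,p_k)$ is a shift of time.

For a free solution let $w_k=\delta_kp_k-z_k$. Then $w_{k+1}=(\delta_{k+1}-\delta_k)p_{k+1}-E_kw_k$ and $Cw_{k+1}=0$. On the other hand, the tangent vectors of $\Delta$ are the vectors $Aw$ with $Cw=0$. Differentiating $F$ gives $F'(p_k)Aw=A(\dot\tau p_{k+1}-E_kw)$, where the scalar $\dot\tau$ is determined by tangency of the result. Therefore
\begin{equation}
F'(p_k)\,Aw_k=Aw_{k+1}\qquad\text{whenever }Cw_k=0 .
\label{eq:deriv}
\end{equation}

\subsection{Free solutions preserve an order of ratios}
Write $(\delta,z)\preceq(\tilde\delta,\tilde z)$ if
\[
\tilde\delta z-\delta\tilde z\ge0,\qquad\text{and}\qquad z_i\tilde z_l-z_l\tilde z_i\ge0\ \text{ for all }i<l .
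\]
Equivalently, the matrix with columns $(\delta,-z)$ and $(\tilde\delta,-\tilde z)$ has nonnegative $2\times2$ minors. If $\delta=Cz/v$ and $\tilde\delta=C\tilde z/v$ with $v>0$, then the first condition follows from the second with $l=n$.

\begin{lemma}\label{lem:order}
Fix any ordering of the lags. If two free solutions satisfy $(\delta_k,z_k)\preceq(\tilde\delta_k,\tilde z_k)$ at $k=j$, then they do so for all $k\ge j$, and
\begin{equation}
\delta_k\tilde z_{k+1}\ge\tilde\delta_kz_{k+1},\qquad \delta_k\tilde\delta_{k+1}\ge\tilde\delta_k\delta_{k+1}\qquad(k\ge j).
\label{eq:order}
\end{equation}
\end{lemma}
\begin{proof}
The vector $z_{k+1}$ is $M(\tau_k)$ applied to $(\delta_k,-z_k)$, and likewise for $\tilde z_{k+1}$. By Lemma~\ref{lem:tp} and the Cauchy--Binet formula, $[\,z_{k+1}\,|\,\tilde z_{k+1}\,]$ has nonnegative $2\times2$ minors. By the remark before the lemma, the relation holds at $k+1$. Next,
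\[
\delta_k\tilde z_{k+1}-\tilde\delta_kz_{k+1}=E_k(\tilde\delta_kz_k-\delta_k\tilde z_k)\ge0 .
\]
Its last entry, divided by $v_{k+1}$, gives the second inequality.
\end{proof}

Let $(R_k,r_k)$ be the free solution with $(R_0,r_0)=(1,0)$. It describes the effect of delaying the switching with index zero. Since $(1,p_0)\preceq(1,0)$, the lemma gives
\begin{equation}
R_{k+1}\ge R_k\ge1,\qquad r_{k+1}\ge R_k\,p_{k+1}>0 .
\label{eq:R}
\end{equation}

\subsection{The effect of a delayed switching grows sublinearly}
\begin{lemma}\label{lem:sub}
There is a constant $K_1$ such that $R_k\le K_1k^{1-\mu/\bar\tau}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Choose a constant $c_0>0$ such that $c_0p+Qp\ge0$ on $F(\Delta)$. Put
\[
\theta_k=t_k-t_0-c_0,\qquad \zeta_k=(\theta_kI-Q)p_k .
\]
By~\eqref{eq:scale} and $p_{k+1}=g_k-E_kp_k$, this sequence solves a forced version of~\eqref{eq:lin}:
\[
\zeta_{k+1}=\theta_kg_k-E_k\zeta_k+\sum_{i=1}^nf(p_k,a_i)\,\xi_i,\qquad
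\theta_{k+1}=C\zeta_{k+1}/v_{k+1}+\mu_{k+1},
\]
where $\mu_k=CQp_k/v_k\ge\mu$. By superposition, $(\theta_k,\zeta_k)$ is the sum of the following free solutions, each taken to be zero before its starting index:
\begin{enumerate}
\item the one that starts at index $0$ from $(\theta_0,\zeta_0)$;
\item for each $j\ge1$, the one that starts at index $j$ from $(1,0)$, multiplied by $\mu_j$;
\item for each $j\ge1$ and each $i$, the one that starts at index $j$ from $(1/v_j,\xi_i)$, multiplied by $f(p_{j-1},a_i)$. This factor is nonnegative by Lemma~\ref{lem:f}.
\end{enumerate}

We compare each with $(R_k,r_k)$ at its starting index. For the first, $(1,0)\preceq(\theta_0,\zeta_0)$ because $\zeta_0\le0$. For the second, $(R_j,r_j)\preceq(1,0)$ because $r_j\ge0$. For the third, use an ordering that puts $a_i$ last. There $\xi_i=e_n$, and $r_j\ge0$ by Lemma~\ref{lem:reorder}. So $(R_j,r_j)\preceq(1/v_j,\xi_i)$ in that ordering.

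The scalar part $\delta_k$ of a free solution does not depend on the ordering. By~\eqref{eq:order}, for every term of the sum the ratio $\delta_k/R_k$ is nondecreasing in $k\ge0$. For the term of the second kind with $j=k$, this ratio rises by $\mu_k/R_k$ between the indices $k-1$ and $k$. Therefore
\begin{equation}
\frac{\theta_k}{R_k}-\frac{\theta_{k-1}}{R_{k-1}}\ \ge\ \frac{\mu}{R_k}\qquad(k\ge1).
\label{eq:key}
\end{equation}

We have $kh-c_0\le\theta_k\le k\bar\tau$. Fix $k_0$ with $k_0h>c_0$. For $k>k_0$, inequality~\eqref{eq:key} gives
\[
\frac{R_k}{\theta_k}\le\Bigl(1-\frac{\mu}{\theta_k}\Bigr)\frac{R_{k-1}}{\theta_{k-1}}\le e^{-\mu/(k\bar\tau)}\,\frac{R_{k-1}}{\theta_{k-1}} .
\]
By compactness $R_{k_0}$ is bounded uniformly in $p_0$. Multiplying these inequalities proves the lemma.
\end{proof}

\subsection{Sublinear growth forces exponential contraction}
\begin{proof}[Proof of Theorem~\ref{thm:contr}]
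We first show that $(R_k,r_k)$ dominates every other perturbation. We have $r_1=g_0$ and $p_1=g_0-E_0p_0$. So for $i<l$,
\[
p_{1,i}\,r_{1,l}-p_{1,l}\,r_{1,i}
=\sum_{j=1}^n\bigl(g_{0,i}(E_0)_{lj}-g_{0,l}(E_0)_{ij}\bigr)p_{0,j}
\ \ge\ g_{0,i}\,e^{-a_l\tau_0}\,p_{0,l}.
\]
Here every bracket is a minor of $M(\tau_0)$, and we kept the term $j=l$. By compactness the right side has a positive lower bound.

Let $Aw_1$ be a unit tangent vector of $\Delta$, and let $(\delta_k,z_k)$ be the free solution from index $1$ that starts at $(0,-w_1)$. By the lower bound there is a constant $K_2$ such that
\[
(1,p_k)\ \preceq\ K_2(R_k,r_k)\pm(\delta_k,z_k)
\]
at $k=1$. By Lemma~\ref{lem:order} this holds for all $k\ge1$. The first condition in the definition of $\preceq$, together with~\eqref{eq:R}, gives
\[
\pm w_k\le K_2(R_kp_k-r_k)\le K_2(R_k-R_{k-1})\,p_k .
\]
By~\eqref{eq:deriv}, there is a constant $K_3$ with $\|(F^k)'(p_1)\|\le K_3(R_{k+1}-R_k)$. Hence
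\[
\frac1\ell\sum_{k=1}^{\ell}\|(F^k)'(p_1)\|\le\frac{K_3R_{\ell+1}}{\ell}.
\]
By Lemma~\ref{lem:sub} we can fix $\ell$ so that the right side is at most $1/2$ for every $p_0\in F(\Delta)$. Thus for each point $p$ of the invariant set $F^2(\Delta)$ there is a $k\in\{1,\dots,\ell\}$ with $\|(F^k)'(p)\|\le1/2$.

Now split any finite orbit in $\Delta$ into two initial steps, then blocks of this kind, then a remainder of fewer than $\ell$ steps. Since $F'$ is bounded, the chain rule gives $\|(F^k)'\|\le K2^{-k/\ell}$ on $\Delta$. As $\Delta$ is convex, we may integrate along the segment from $p$ to $\tilde p$.
\end{proof}

\section{Asymptotic behaviour of the RFS from other initial states}\label{sec:other}
By Theorem~\ref{thm:main}, one slow switching is enough for convergence. We give two settings where every trajectory has one, and then an example where this fails.

\subsection{The dwell time reaches the last inflection point}
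\begin{theorem}
Let the plant be of the form~\eqref{eq:plant}. Suppose that (A) holds and that $d\ge h_1$. Then the limit cycle of Theorem~\ref{thm:main} attracts every trajectory, whatever the initial state, the initial relay value and the bounded input history. For every such plant the hypotheses hold with $d=h_1$ and any $\eps$ in the nonempty interval $[\max\{0,S(h_1)\},1)$.
\end{theorem}
\begin{proof}
The state is bounded, and under a constant input $\sigma$ we have $\sigma y\to1>\eps$. So the relay switches forever, and the $\tau_k$ lie in a compact subset of $[h_1,\infty)$. Since $h_1>L$, equation~\eqref{eq:flow} applies for $k\ge1$ and gives $p_{k+1}=\beta(\tau_k)-e^{A\tau_k}p_k$. Hence
\[
p_k=\beta(t_k-t_{k-1})-\beta(t_k-t_{k-2})+\dots\pm\beta(t_k-t_1)\mp e^{A(t_k-t_1)}p_1 .
\]
By (S3), the alternating sum is at least the difference of its first two terms. Each entry of that difference has a positive lower bound. The last term tends to zero. So $p_k>0$ for all large $k$.

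For such $k$ we have $\sigma_ky(t_k)\le-\eps$ and $Y(d)<S(d)\le\eps$. By~\eqref{eq:flow}, $\sigma_ky(t_k+d)<\eps$. So the next switching occurs with the output exactly at the threshold. As $p_{k+1}>0$, it is slow.

The last claim holds because $S$ increases strictly to $1$ on $[h_1,\infty)$.
\end{proof}

\subsection{Ideal relay, and a plant of order at most three}
For $n=2$ the next result is the real pole case of the main theorem of~\cite{Rabi}.

\begin{theorem}
Let $m=1$, $n\le3$ and $L=0$ in~\eqref{eq:plant}, and let the relay be ideal. Every trajectory with $y(t_0)\ne0$ and $\sigma_0=-\operatorname{sign}y(t_0)$ converges to the limit cycle of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
Let $\eta_k(t)$ be $\sigma_ky(t_k+t)$, continued with the input frozen at $\sigma_k$. It belongs to $\mathcal E_{a_1,\dots,a_n,0}$ and tends to $1$. So it has at most three zeros, and $\tau_k$ is finite. For $t\ge0$,
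\[
\eta_{k+1}(t)=2S(t)-\eta_k(\tau_k+t).
\]
Since $\eta_k$ is positive just after $\tau_k$, (S2) shows that $\eta_{k+1}$ is negative just after $0$. So all the $\tau_k$ are positive.

For $k\ge1$, the function $\eta_k$ has a zero at $0$, a zero of odd multiplicity at $\tau_k$, and an even number of zeros beyond $\tau_k$. So the zero at $\tau_k$ is simple, and there is none beyond it. The first fact gives $p_{k+1,n}>0$. The second gives $\eta_{k+1}<2S\le0$ on $(0,h]$, so that $\tau_{k+1}>h$.

The first entries obey $p_{k+1,1}=e^{-a_1\tau_k}(B_1-p_{k,1})$, with $B_1=cN(-a_1)>0$. Iterating gives an alternating sum with decreasing terms, so $p_{k,1}\le B_1e^{-a_1h}+o(1)$. Thus for large $k$ we have $V_1(t)=e^{-a_1t}(B_1-p_{k,1})>0$. This settles $n=2$.

For $n=3$, look at an interior minimum of $\eta_k$ on $[0,\tau_k]$. There $V_3=0$ and $V_2=V_3'\ge0$. Since $(e^{a_2t}V_2)'=e^{a_2t}V_1>0$, we get $V_2(\tau_k)>0$. So $p_{k+1}>0$, and the switching is slow.
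\end{proof}

\subsection{With dead time, a fast stable cycle can coexist}
For the ideal relay, some restriction on the initial data in Theorem~\ref{thm:main} is necessary, even at order two. The example below is a perturbation of a band-pass loop, for which stable fast cycles were found in~\cite{IRA}.

\begin{theorem}
For every large enough $b$ there is an $L\in(2,4)$ such that the plant $e^{-Ls}(1-bs)/(1+s)^2$ with the ideal relay has a limit cycle of half period $2$. This cycle has no slow switching. It is orbitally exponentially stable under small perturbations of the state and of the past switching times.
\end{theorem}
\begin{proof}
Let $q=e^{-2}$ and $\vartheta_\infty=2q/(1+q)$. Without the dead time, the step response is $1-(1+(1+b)t)e^{-t}$. Let $y_0$ be the corresponding periodic response to the square wave of half period $2$ that equals $1$ on $(0,2)$. Summing step responses gives
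\[
y_0(t)=1-\frac{2e^{-t}}{1+q}\bigl(1+(1+b)(t-\vartheta_\infty)\bigr),\qquad 0\le t\le2 .
\]
For large $b$ this has exactly one zero $\vartheta$ in $[0,2]$. It is a simple downward crossing, and $\vartheta\to\vartheta_\infty$ as $b\to\infty$. Take $L=4-\vartheta$. Then $y(t)=y_0(t+\vartheta)$, and the square wave equals $-\operatorname{sign}y$. This is the cycle. Its switchings are not slow, because $L>2$.

Near the cycle the switching issued at $t_{k-1}$ reaches the plant strictly between $t_k$ and $t_{k+1}$. So the return map is smooth and finite dimensional. Let $\delta_k$ be the displacement of $t_k$, and let $-2\sigma_kz_k$ be the perturbation of the state at the unperturbed time $t_k$. To first order,
\[
z_{k+1}=\delta_{k-1}e^{A\vartheta}B-e^{2A}z_k,\qquad \delta_k=Cz_k/v,\qquad v=y_0'(\vartheta)/2 .
\]
The characteristic polynomial is $(\lambda+q)^2\bigl(\lambda-C(\lambda I+e^{2A})^{-1}e^{A\vartheta}B/v\bigr)$. As $b\to\infty$ we have $Ce^{At}B/b\to(t-1)e^{-t}$ and $v/b\to-e^{-\vartheta_\infty}/(1+q)$. So the polynomial tends to
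\[
\lambda(\lambda+q)^2-(1+q)\bigl((1-\vartheta_\infty)(\lambda+q)+2q\bigr)
=(\lambda-1)\bigl(\lambda^2+(1+2q)\lambda+q(3+q)\bigr).
\]
The root $1$ comes from the shift of time and is present for every $b$. The quadratic has discriminant $1-8q<0$, so its roots have modulus $\sqrt{q(3+q)}<0.66$. For large $b$ the two nontrivial multipliers are therefore inside the unit circle.
\end{proof}

\end{document}
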